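\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\setlist[enumerate]{itemsep=0pt,label=(\roman*)}
\renewcommand{\P}{\mathrm P}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\bF}{\mathbf F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\ul}{\underline}

\begin{document}

\title{On the limiting distribution of the rank-based\\ Azadkia--Chatterjee correlation coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
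\maketitle

\begin{abstract}
\citet{TH} made the Azadkia--Chatterjee correlation coefficient scale invariant by building its nearest neighbor graph from coordinate-wise ranks. They proved weak consistency and, in dimension $d\ne2$, asymptotic normality under independence. This paper proves asymptotic normality in every dimension and under arbitrary dependence, for a class of covariate copulas containing the Gaussian, Student and Clayton families. Under independence every copula density is allowed, which settles their conjecture for $d=2$. Strong consistency is proved as well. Unlike the original coefficient, the rank-based one needs a condition on the covariates to fluctuate at the root-$n$ rate: for $d\ge2$ and continuous marginals its fluctuations are $O_\P(n^{-1/(2d)})$, and this exponent cannot be improved.
\end{abstract}

\section{Introduction}

The dependence measure of \citet{DSS} vanishes exactly under independence and equals one exactly when the response is a function of the covariates. \citet{C} found a simple estimator of it for one covariate, and \citet{AC} treated $d$ covariates by means of the Euclidean nearest neighbor graph (NNG). The limit theory of the latter estimator is well developed. \citet{SDH} obtained its null distribution, and \citet{HLW} gave a null limit theorem without continuity assumptions. Under dependence, \citet{LH} proved root-$n$ asymptotic normality about the mean for all nondegenerate continuous laws, and \citet{GHL} computed the limiting variance.

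The Euclidean NNG depends on the units of the covariates. \citet{TH} therefore replaced it by the NNG of the coordinate-wise ranks, following \citet{R}. They showed that the resulting coefficient converges in probability. They also showed that it is asymptotically normal under independence, provided that the densities are continuous and $d\neq2$. They left almost sure convergence and the case $d=2$ open. To our knowledge, theirs are still the strongest limit theorems for this coefficient.

We resolve both questions and prove a central limit theorem that places no condition on the conditional law of the response. The Euclidean arguments do not carry over, because the rank-based NNG is not local: deleting one observation changes rank distances along $d$ hyperplanes that cross the whole sample. We control this effect under a mild condition on the copula density of the covariates.

We also show that the effect is real. There are laws with densities for which the Euclidean coefficient is root-$n$ normal, while the rank-based one fluctuates at the scale $n^{-1/(2d)-o(1)}$ along a subsequence. A matching upper bound identifies $1/(2d)$ as the worst-case exponent.

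\section{Set up and methods}

Let $(X_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, be independent copies of $(X,Y)\in\R^d\times\R$. \emph{Throughout, $Y$ is not almost surely constant.} Put $F(t)=\P(Y\le t)$ and $G(t)=\P(Y\ge t)$, and let $\bF(x)=(F_1(x_1),\dots,F_d(x_d))$ collect the marginal distribution functions of $X$. Their empirical versions are $F_n$, $G_n$ and $\bF_n$.

The rank vectors are $R_i=n\bF_n(X_i)$. Let $N(i)$ minimize the Euclidean distance $\|R_i-R_j\|$ over $j\ne i$, with ties broken uniformly at random and independently for each $i$. The coefficient of \citet{TH} and its target are
\[
\xi_n=\frac{\sum_i\{F_n(Y_i)\wedge F_n(Y_{N(i)})-G_n(Y_i)^2\}}{\sum_iG_n(Y_i)\{1-G_n(Y_i)\}},
\qquad
\xi=\frac1\kappa\int\Var\{\P(Y\ge t\mid X)\}\,dF(t),
\]
where $\kappa=\int G(1-G)\,dF>0$.

Write $U=\bF(X)$ and $U_i=\bF(X_i)$, and let $\mu$ be the law of $U$. The marginal quantile functions recover $X$ from $U$ almost surely, so conditioning on either is the same. A Lebesgue density of $U$ is called a copula density; it can exist only if $X$ has continuous marginals.

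We regard $G_u(t)=\P(Y\ge t\mid U=u)$ and $\chi_y(t)=\ind(y\ge t)$ as elements of $L^2(F)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_F$. Define
\[
\psi(u,v)=\langle G_u,G_v-G_u\rangle,\qquad \beta_n=\kappa^{-1}\E\psi(U_1,U_{N(1)}).
\]
The number $\beta_n$ is the bias caused by the difference between a point and its neighbor.

\section{Theoretical guarantees}

We begin with consistency.

\begin{theorem}\label{thm:as}
For every law of $(X,Y)$, $\xi_n\to\xi$ almost surely.
\end{theorem}

\begin{remark}
This strengthens \citet[Theorem 3.1]{TH} in the way anticipated in their Remark 3.1(ii). Atoms are allowed in both $X$ and $Y$.
\end{remark}

To state the main theorem, let $Y'$ be a conditionally independent copy of $Y$ given $U$, and set
\begin{gather*}
\Gamma(t)=\E[G_U(t)^2],\qquad \Omega=\Gamma-(1-\xi)G^2-\xi G,\qquad h(y)=\Omega(y)-\langle\chi_y,2(1-\xi)G+\xi\rangle,\\
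H_1=\langle\chi_Y-G_U,G_U\rangle,\qquad H_2=\langle\chi_Y-G_U,\chi_{Y'}-G_U\rangle,\qquad H_0=\|G_U\|_F^2+2H_1+h(Y).
\end{gather*}
Let $\lambda$ be Lebesgue measure and $\cB(x,r)$ the open ball. For $d\ge2$ and a unit vector $e$, the constants of \citet{SDH} are
\[
q_d=\frac{\lambda\{\cB(0,1)\}}{\lambda\{\cB(0,1)\cup\cB(e,1)\}},\qquad
o_d=\iint_{\|x\|\vee\|y\|<\|x-y\|}\exp\big[-\lambda\{\cB(x,\|x\|)\cup\cB(y,\|y\|)\}\big]\,dx\,dy.
\]
For $d=1$ we instead put $q_1=o_1=1/2$. Finally, write $\ul t=t\wedge(1-t)$ and
\[
\bar f(u)=\min_{k\in[d]}\prod_{l\ne k}\frac1{\ul u_l},\qquad u\in(0,1)^d.
\]

\begin{theorem}\label{thm:clt}
Let $d\ge1$, and let $X$ have a copula density $f$. Assume any one of the following.
\begin{enumerate}[label=(\alph*)]
\item $X$ and $Y$ are independent.
\item $f\le K\bar f$ for some constant $K$, and $f$ is continuous at $\lambda$-almost every point of $\{f=0\}$.
\item $d\le2$, and $u\mapsto G_u$ has a Lipschitz version from $[0,1]^d$ to $L^2(F)$.
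\end{enumerate}
Then $\sqrt n(\xi_n-\xi-\beta_n)$ converges in distribution to $\mathrm N(0,\sigma^2)$, where
\begin{equation}\label{eq:sigma}
\sigma^2=\kappa^{-2}\big\{\Var H_0+o_d\,\E H_1^2+(1+q_d)\,\E H_2^2\big\}.
\end{equation}
We have $\sigma^2>0$ if and only if $\xi<1$. Moreover, $\beta_n=0$ under (a) and $\beta_n=o(n^{-1/2})$ under (c).
\end{theorem}

\begin{corollary}\label{cor:null}
Suppose that $X$ has a copula density, $F$ is continuous, and $X$ and $Y$ are independent. Then, for every $d\ge1$, $\sqrt n\,\xi_n$ converges in distribution to $\mathrm N(0,\frac25+\frac25q_d+\frac45o_d)$.
\end{corollary}

\begin{remark}
\begin{enumerate}
\item Corollary \ref{cor:null} contains \citet[Theorem 3.2]{TH} and proves their conjecture for $d=2$. Only the increments of $\bF_n-\bF$ affect the graph. Across a distance $n^{-1/d}$ these have order $n^{-1/2-1/(2d)}$, which is negligible already for $d=2$. \citet{CHL} found the same division between $d=1$ and $d\ge2$ for rank-based matching.
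\item Condition (b) concerns $X$ alone. It holds for every bounded and almost everywhere positive $f$, and for every $f$ that is continuous on its closed support and zero elsewhere. Unbounded examples are given in Section \ref{sec:ex}. For $d=2$ the growth bound is the mixed-derivative part of Condition 4.1 of \citet{Se}.
\item For $d\ge2$ and continuous $F$, \eqref{eq:sigma} equals the Euclidean variance in \citet[Theorem 2.1]{GHL}. Under (b), scale invariance thus costs nothing in asymptotic variance.
\item We do not bound or estimate $\beta_n$ outside (a) and (c). The Euclidean coefficient has an analogous bias, studied by \citet{ACH}.
\end{enumerate}
\end{remark}

Our last theorem describes what can happen without (a)--(c). In particular, the growth bound in (b) cannot be omitted.

\begin{theorem}\label{thm:worst}
Let $d\ge2$.
\begin{enumerate}
\item If $X$ has continuous marginals, then $\xi_n-\xi-\beta_n=O_\P(n^{-1/(2d)})$.
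\item There are an absolutely continuous law of $(X,Y)$ and a sequence $n_b\to\infty$ such that the copula density of $X$ is positive and continuous on $(0,1)^d$ and, for every $\gamma>1/(2d)$,
\[
\sup_{x\in\R}\P\big(|\xi_{n_b}-x|\le n_b^{-\gamma}\big)\to0.
\]
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:ex}

The following copula densities are positive. Condition (b) therefore amounts to $f(u)\prod_l\ul u_l\le K\ul u_k$ for every $k$.

\emph{Gaussian.} Let $\varphi$ be the standard normal density and $z_l$ the normal quantile of $u_l$. A nonsingular correlation matrix satisfies $z^\top\Sigma^{-1}z\ge z_k^2$, so $f(u)\le C\prod_{l\ne k}\varphi(z_l)^{-1}$. The bound follows from $\ul u_l\le C\varphi(z_l)$.

\emph{Student.} Take $\nu$ degrees of freedom, a nonsingular scatter matrix, and Student quantiles $z_l$. Then $\ul u_l\asymp(1+|z_l|)^{-\nu}$, and
\[
f(u)\prod_l\ul u_l\asymp(1+\|z\|)^{-\nu-d}\prod_l(1+|z_l|)\le(1+|z_k|)^{-\nu}.
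\]

\emph{Clayton.} For $\theta>0$, $f(u)\prod_lu_l=C(\sum_lu_l^{-\theta}-d+1)^{-d-1/\theta}\prod_lu_l^{-\theta}$. The expression in parentheses is at least $\max_lu_l^{-\theta}$. Hence $f(u)\le C\prod_{l\ne k}u_l^{-1}$ for every $k$.

\section{Proofs}

Constants $C$ do not depend on $n$ and may change from line to line, and $n$ is taken large. Let $m_i\le m_i'$ be the two smallest of the numbers $\|R_i-R_j\|$, $j\ne i$, counted with multiplicity. Put
\[
\cN_i(c)=\{j\ne i:\|R_i-R_j\|\le m_i'+c\},\qquad p_{ij}=\P\{N(i)=j\mid X_1,\dots,X_n\}.
\]
The main object of study is
\[
T_n=\sum_{i,j}p_{ij}\psi(U_i,U_j),\qquad \E T_n=n\kappa\beta_n.
\]
Note that $|\psi(u,v)|\le\|G_u-G_v\|_F\le1$.

\subsection{Proof of strong consistency}

The first two lemmas adapt arguments of \citet{St} and \citet{AC}.

\begin{lemma}\label{lem:geo}
(i) $\sum_i(m_i')^d\le Cn^d$. (ii) $\sum_ip_{ij}\le C$ for every $j$. (iii) If the $R_i$ are distinct and $c\ge0$ is fixed, every $j$ lies in at most $C$ of the sets $\cN_i(c)$.
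\end{lemma}

\begin{proof}
No point lies in three of the balls $\cB(R_i,m_i'/2)$, since the center $R_i$ of the largest would then have two other centers at distance less than $m_i'$. Comparing volumes gives (i).

Cover $\R^d$ by a bounded number of cones with apex $R_j$ and nonempty interior, in each of which the unit directions differ by at most $1/2$. Two points of one cone at distances $0<a\le b$ from the apex are within $b-a/2$ of each other. So each cone contains at most one $i$ with $R_i\ne R_j$ and $p_{ij}>0$. The indices with $R_i=R_j$ contribute at most $1$ to the sum, which proves (ii).

Likewise, each cone contains at most two $i$ with $j\in\cN_i(c)$ and $\|R_i-R_j\|>2c$. The number of lattice points within $2c$ of $R_j$ is bounded, which proves (iii).
\end{proof}

\begin{lemma}\label{lem:approx}
Let $w_{ij}\ge0$ be random weights that vanish unless $j\in\cN_i(c)$, with $\sum_jw_{ij}\le1$ and $\sum_iw_{ij}\le C$. For every bounded measurable map $g$ into a separable Hilbert space,
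\[
\frac1n\sum_{i,j}w_{ij}\|g(U_i)-g(U_j)\|\to0\quad\text{almost surely}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:geo}(i) and the Glivenko--Cantelli theorem,
\[
\frac1n\sum_{i,j}w_{ij}\|U_i-U_j\|\le Cn^{-1/d}+2\sup_x\|\bF_n(x)-\bF(x)\|\to0.
\]
This settles Lipschitz maps, which are dense in $L^1(\mu)$. Replacing $g$ by a Lipschitz map $\tilde g$ costs at most $(C+1)n^{-1}\sum_i\|g(U_i)-\tilde g(U_i)\|$. The strong law finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:as}]
Fix a Borel set $B$, and let $\eta_i=\ind(Y_i\in B)$ and $g(u)=\P(Y\in B\mid U=u)$. Consider
\[
\frac1n\sum_i\eta_i\eta_{N(i)},\qquad \frac1n\sum_{i,j}p_{ij}\eta_i\eta_j,\qquad\frac1n\sum_{i,j}p_{ij}g(U_i)g(U_j).
\]
Consecutive expressions differ by more than $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/C}$. For the first pair, this is Hoeffding's inequality given all the data. For the second, it is McDiarmid's inequality given the $X_i$, with differences bounded through Lemma \ref{lem:geo}(ii). The third expression tends almost surely to $\E[g(U)^2]$ by Lemma \ref{lem:approx}. By the Borel--Cantelli lemma, so does the first.

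Apply this to open and closed half-lines. The monotonicity argument of the Glivenko--Cantelli theorem then gives
\begin{equation}\label{eq:Gamma}
\sup_t|\Gamma_n(t)-\Gamma(t)|\to0\ \text{ almost surely},\qquad \Gamma_n(t)=\frac1n\sum_i\ind(Y_i\wedge Y_{N(i)}\ge t).
\end{equation}
With $\kappa_n=\int G_n(1-G_n)\,dF_n$, we conclude that
\[
\xi_n=\kappa_n^{-1}\int(\Gamma_n-G_n^2)\,dF_n\to\kappa^{-1}\int(\Gamma-G^2)\,dF=\xi.\qedhere
\]
\end{proof}

\subsection{Results on rank-based nearest-neighbor graphs}

From now on $X$ has continuous marginals, so $U$ has uniform marginals. Almost surely $R_i=R(U_i)$, where the $k$th coordinate of $R(u)$ is $\#\{j:U_{jk}\le u_k\}$. Each coordinate of $R_1,\dots,R_n$ runs through $[n]$, and hence $m_i\ge\sqrt d$.

By Lemma \ref{lem:geo}(iii), the in-degrees $D_j=\#\{i:N(i)=j\}$ are bounded. Applying Lemma \ref{lem:approx} with unit weight on a maximizing index gives, for fixed $c$,
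\begin{equation}\label{eq:small}
\E\sum_i\max_{j\in\cN_i(c)}\|G_{U_i}-G_{U_j}\|_F=o(n).
\end{equation}
Let $\Delta_{k,0},\dots,\Delta_{k,n}$ be the spacings of $U_{1k},\dots,U_{nk}$ in $[0,1]$. The \emph{cell} $\{u:R(u)=s\}$ is a box with side lengths $\Delta_{k,s_k}$.

\begin{lemma}\label{lem:event}
There is an event $\cE_n$ with $\P(\cE_n^c)\le Cn^{-10}$ on which the following hold for all $k$, all intervals $J\subset[0,1]$ and all integer intervals $I\subset\{0,\dots,n\}$:
\begin{gather}
\big|\#\{i:U_{ik}\in J\}-n|J|\big|\le C\sqrt{n|J|\log n}+C\log n,\label{eq:E1}\\
\sum_{s\in I}(n\Delta_{k,s})^{3d}\le C|I|+C(\log n)^{3d+1}.\label{eq:E2}
\end{gather}
\end{lemma}

\begin{proof}
Bernstein's inequality and a union bound give \eqref{eq:E1} for endpoints in $n^{-1}\mathbb Z$, and monotonicity extends it to all $J$.

For \eqref{eq:E2}, represent the spacings as $E_s/\sum_tE_t$ with independent standard exponential $E_s$. Outside an event of probability $Cn^{-10}$, we have $\sum_tE_t\ge n/2$ and $\max_sE_s\le12\log n$. Now apply Bernstein's inequality to the variables $(E_s\wedge12\log n)^{3d}$, and take a union bound over $I$.
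\end{proof}

On $\cE_n$, all spacings are at most $C\log n/n$, and for all $u,v$,
\begin{equation}\label{eq:dist}
\big|\|R(u)-R(v)\|-n\|u-v\|\big|\le C\sqrt{n\|u-v\|\log n}+C\log n.
\end{equation}
In particular, each of $\|R(u)-R(v)\|$ and $n\|u-v\|$ is at most twice the other plus $C\log n$. Also,
\begin{equation}\label{eq:edge}
n\ul u_l\ge\tfrac12\{s_l\wedge(n-s_l)\}-C\log n\qquad\text{if }R(u)=s.
\end{equation}

We use the standard local Poisson limit, a consequence of Lebesgue's differentiation theorem \citep[see][Section 3]{PY}. Suppose $\mu$ has a density $f$. For $\mu\otimes\mu$-almost every $(u,v)$, the point processes $\{n^{1/d}(U_j-u)\}_{j\ge3}$ and $\{n^{1/d}(U_j-v)\}_{j\ge3}$ converge jointly, in total variation on bounded sets, to independent homogeneous Poisson processes of intensities $f(u),f(v)>0$.

Let $N^*(i)$ index the Euclidean nearest neighbor of $U_i$, and let $M_j=\ind\{N(N(j))=j\}$.

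\begin{lemma}\label{lem:lln}
Suppose $X$ has a copula density. If $d\ge2$, then $\P\{N(1)\ne N^*(1)\}\to0$. For every $d\geq1$ and every bounded measurable real function $g$, in probability,
\[
\frac1n\sum_jg(U_j)\big(D_j,\ D_j(D_j-1),\ M_j\big)\to\E g(U)\,(1,o_d,q_d).
\]
\end{lemma}

\begin{proof}
If $d=1$, each interior point chooses its left or right neighbor by an independent fair coin. Away from the ends, the three variables have conditional means $1$, $1/2$ and $1/2$ given the $U_i$. They are finitely dependent in rank order, so Chebyshev's inequality gives the claim.

Let $d\ge2$, and let $\rho_1\le\rho_2$ be the two smallest distances from $U_1$ to the other $U_j$. By the Poisson limit,
\[
\lim_{\varepsilon\downarrow0}\liminf_n\P\{\rho_1\ge\varepsilon n^{-1/d},\ \rho_2\ge(1+\varepsilon)\rho_1\}=1.
\]
Since $n^{1-1/d}/\log n\to\infty$, \eqref{eq:dist} shows that $\|R(u)-R(v)\|/(n\|u-v\|)\to1$ on $\cE_n$, uniformly over $\|u-v\|\ge\varepsilon n^{-1/d}$. This proves the first assertion. Both graphs have bounded degrees, so it suffices to prove the second assertion for $N^*$.

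Add the origin to a homogeneous Poisson process. Let $\rho$ be a radius within which each cone from the proof of Lemma \ref{lem:geo} contains a point other than the origin. The in-degree $D$ and the mutual-neighbor indicator $M$ of the origin are determined by the points within distance $2\rho$. Mecke's formula gives $\E D=1$, $\E[D(D-1)]=o_d$ and $\E M=q_d$ at every intensity.

By the Poisson limit, the mean of each summand converges to the stated value, and the covariance of two different summands tends to zero. Exchangeability and Chebyshev's inequality complete the proof.
\end{proof}

The rest of this subsection shows that $\Var T_n=o(n)$ under (b). Deleting a distant point can change the neighbor of $i$ only if two candidates are almost tied. One of them must then lie in a thin shell around $R_i$, so we first bound the mass of such shells.

Let $d\ge2$ and $c=4\sqrt d$. Put $z_i=R_i/n$, $r_i=m_i/n$, and
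\begin{gather*}
\mathcal S_i=\big\{s\in\{0,\dots,n\}^d:\big|\|s-R_i\|-m_i\big|\le c\big\},\qquad A_i=\{u:R(u)\in\mathcal S_i\},\\
b_i=\min_k\prod_{l\ne k}(\ul z_{il}+r_i)^{-1}.
\end{gather*}
Call $i$ \emph{regular} if $m_i\ge(\log n)^{3d+1}$ and $\ul z_{il}\ge10r_i$ for all $l$.

\begin{lemma}\label{lem:shell}
Assume (b) and $d\ge2$. On $\cE_n$,
\begin{enumerate}
\item $n\mu(A_i)\le C(\log n)^{3d}r_i^{d-1}b_i$ for every $i$;
\item $n\mu(A_i)\le C\theta_ir_i^{d-1}b_i$ for regular $i$, where $\theta_i=\sup_{A_i}f/(K\bar f)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $m=m_i$. Every $s\in\mathcal S_i$ satisfies $\|s-R_i\|\le m+c\le5m$.

(i) Put $t_l=1+s_l\wedge(n-s_l)$. We claim that, for every $k$,
\begin{equation}\label{eq:cell}
n\mu\{u:R(u)=s\}\le C(\log n)^{2d}\prod_{l\ne k}t_l^{-1}.
\end{equation}
The set where some $\ul u_l\le n^{-d}$ has mass at most $2dn^{-d}$, which is within this bound. On the rest of the cell use $f\le K\prod_{l\ne k}\ul u_l^{-1}$. The $k$th side has length at most $C\log n/n$. The integral of $\ul u_l^{-1}\ind(\ul u_l>n^{-d})$ over the $l$th side is always at most $C\log n$. By \eqref{eq:edge}, it is at most $C\log n/t_l$ once $t_l$ exceeds a large multiple of $\log n$. In either case it is at most $C(\log n)^2/t_l$, which proves \eqref{eq:cell}.

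Let $w_l=n\ul z_{il}+m$. If $w_l>12m$, then $t_l\ge w_l/2$ whenever $|s_l-R_{il}|\le5m$. Using this, or a harmonic sum when $w_l\le12m$, we get
\begin{equation}\label{eq:harm}
\sum_{s_l:\,|s_l-R_{il}|\le5m}t_l^{-1}\le Cm\log n/w_l.
\end{equation}
Split $\mathcal S_i$ into $d$ parts according to an index $q$ that maximizes $|s_q-R_{iq}|$. In part $q$, the derivative of $\|s-R_i\|$ with respect to $|s_q-R_{iq}|$ is at least $d^{-1/2}$. So, given the other coordinates, $s_q$ takes at most $C$ values.

Let $k_0$ minimize $w_k$. If $q=k_0$ or $w_q\le12m$, then $w_q\le12w_{k_0}$; use \eqref{eq:cell} with $k=q$ and apply \eqref{eq:harm} to each $l\ne q$. Otherwise use $k=k_0$, bound $t_q^{-1}$ by $2/w_q$, sum over the at most $11m$ values of $s_{k_0}$, and apply \eqref{eq:harm} to the remaining coordinates. In both cases the part contributes at most
\[
C(\log n)^{3d}m^{d-1}\prod_{l\ne k_0}w_l^{-1}=C(\log n)^{3d}r_i^{d-1}b_i.
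\]

(ii) By \eqref{eq:edge} and regularity, $\ul u_l\ge(\ul z_{il}+r_i)/5$ on $A_i$. Hence $f\le C\theta_ib_i$ there, and it remains to show that $\lambda(A_i)\le Cm^{d-1}n^{-d}$.

Let $\nu_k(t)$ count the $s\in\mathcal S_i$ with $s_k-R_{ik}=t$, where $|t|\le m+c$. These points lie in a $(d-1)$-dimensional shell with radii $\rho_0\le\rho\le5m$, where
\[
\rho^2=(m+c)^2-t^2\ge m(m+c-|t|),\qquad\rho^2-\rho_0^2\le4cm.
\]
Thus $\rho-\rho_0\le\sqrt{4cm}\wedge(4cm/\rho)$, and a volume comparison gives
\[
\nu_k(t)\le Cm^{d-2}(1+\rho-\rho_0)\le Cm^{d-2}\Big(\frac m{1+m+c-|t|}\Big)^{1/2}.
\]
It follows that $\{\sum_t\nu_k(t)^{3/2}\}^{2/3}\le Cm^{d-4/3}$. The arithmetic--geometric mean inequality, H\"older's inequality and \eqref{eq:E2} now yield
\[
n^d\lambda(A_i)=\sum_{s\in\mathcal S_i}\prod_k(n\Delta_{k,s_k})\le\sum_k\sum_t\nu_k(t)(n\Delta_{k,R_{ik}+t})^d\le Cm^{d-4/3}m^{1/3}.\qedhere
\]
\end{proof}

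Next we add these masses over the shells that come close to a given hyperplane. Fix $k\in[d]$ and put
\begin{gather*}
\delta_n=n^{-1/(3d)},\qquad\psi_n(u,v)=\psi(u,v)\ind(\|u-v\|\le\delta_n),\qquad e_i=\max_{j\in\cN_i(c)}|\psi_n(U_i,U_j)|,\\
J_i=[z_{ik}-14r_i,\ z_{ik}+14r_i],\qquad\Phi_n=\sum_ie_i\,n\mu(A_i)\ind_{J_i}.
\end{gather*}
The functions $\Phi_n$ are bounded by $n^2$ and are supported in a fixed bounded interval.

\begin{lemma}\label{lem:Phi}
Assume (b) and $d\ge2$. Then $\E\int_\R\Phi_n^2\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a deterministic inequality.} We show that there is $\eta=\eta(d)>0$ such that, for all $\alpha_i\in[0,1]$,
\begin{equation}\label{eq:max}
\Big\|\sum_i\alpha_ir_i^{d-1}b_i\ind_{J_i}\Big\|_{L^2(\R)}\le C\Big(\sum_i\alpha_ir_i^d\Big)^\eta.
\end{equation}
The sets $B_i=\cB(z_i,r_i/2)\cap(0,1)^d$ are disjoint, $\lambda(B_i)\asymp r_i^d$, and $\bar f\ge b_i$ on $B_i$. Take $g\ge0$ with $\|g\|_{L^2(\R)}=1$. Its Hardy--Littlewood maximal function $g^*$ satisfies $\|g^*\|_{L^2(\R)}\le C$, and $\int_{J_i}g\le Cr_ig^*(v_k)$ for every $v\in B_i$. Therefore
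\[
\sum_i\alpha_ir_i^{d-1}b_i\int_{J_i}g\le C\int_{(0,1)^d}\Big(\sum_i\alpha_i\ind_{B_i}(v)\Big)\bar f(v)g^*(v_k)\,dv.
\]
Bounding a minimum by a weighted geometric mean gives
\[
\bar f(v)=\frac{\min_l\ul v_l}{\prod_l\ul v_l}\le\ul v_k^{-1/4}\prod_{l\ne k}\ul v_l^{-1+1/(4d-4)}.
\]
Choose $p\in(1,4/3)$ with $p\{1-1/(4d-4)\}<1$. By H\"older's inequality in $v_k$, the function $\bar f(v)g^*(v_k)$ has norm at most $C$ in $L^p((0,1)^d)$. A second use of H\"older's inequality, followed by duality, proves \eqref{eq:max} with $\eta=1-1/p$.

\emph{Step 2: irregular indices.} The event $\cE_n^c$ contributes $O(n^{-6})$ to $\E\int\Phi_n^2$, so we work on $\cE_n$. Only indices with $e_i>0$ matter, and these have $r_i\le3\delta_n$ by \eqref{eq:dist}. If such an index is irregular, then either $m_i<(\log n)^{3d+1}$ or $B_i$ lies within $32\delta_n$ of the boundary of the cube. The sum of $r_i^d$ over these indices is thus at most
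\[
n^{1-d}(\log n)^{d(3d+1)}+C\delta_n\le C\delta_n.
\]
By Lemma \ref{lem:shell}(i) and \eqref{eq:max}, their part of $\Phi_n$ has norm at most $C(\log n)^{3d}\delta_n^\eta\to0$.

\emph{Step 3: regular indices.} By Lemma \ref{lem:shell}(ii) and \eqref{eq:max}, it suffices to show that the bounded variable $\ind_{\cE_n}\sum_{i\text{ regular}}e_i\theta_ir_i^d$ tends to zero in mean. Fix $L>0$. The terms with $r_i\le Ln^{-1/d}$ total at most $L^dn^{-1}\sum_ie_i$, whose mean tends to zero by \eqref{eq:small}.

For each remaining regular $i$ with $e_i>0$, \eqref{eq:dist} gives $\|U_i-U_j\|\ge r_i/3$ for all $j\ne i$. The sets
\[
O_i=\{x\in(0,1)^d:r_i/12<\|x-U_i\|<r_i/6\}
\]
are therefore disjoint, and $\lambda(O_i)\ge r_i^d/C$. If $x\in O_i$, then $\cB(x,Ln^{-1/d}/12)$ contains no sample point, and $A_i\subset\cB(x,40\delta_n)$ by \eqref{eq:dist}. Let $\vartheta_n(x)\le1$ be the supremum of $f/(K\bar f)$ over $\cB(x,40\delta_n)\cap(0,1)^d$. The expected total of the remaining terms is at most
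\[
C\int_{(0,1)^d}\vartheta_n(x)\big[1-\mu\{\cB(x,Ln^{-1/d}/12)\}\big]^n\,dx.
\]
By (b), $\vartheta_n\to0$ almost everywhere on $\{f=0\}$. Lebesgue's differentiation theorem then bounds the upper limit by $C\int_{\{f>0\}}\exp(-L^df/C)\,d\lambda$. Let $L\to\infty$.
\end{proof}

\begin{lemma}\label{lem:var}
Under (b), $\Var T_n=o(n)$ for every $d\ge1$.
\end{lemma}

\begin{proof}
Let $T=\sum_{i,j}p_{ij}\psi_n(U_i,U_j)$. On $\cE_n$, the $i$th terms of $T$ and $T_n$ can differ only if $r_i\ge\delta_n/3$. By Lemma \ref{lem:geo}(i), there are at most $Cn^{1/3}$ such indices. So it suffices to treat $T$.

Let $T^{(l)}$ be the same sum, with the same $\psi_n$, after deleting observation $l$ and recomputing the ranks. The Efron--Stein inequality \citep[Theorem 3.1]{BLM} gives $\Var T\le\sum_l\E(T-T^{(l)})^2$.

\emph{Step 1: the effect of one deletion.} Put
\[
\varepsilon_i=\max_{j\in\cN_i(\sqrt d)}|\psi_n(U_i,U_j)|,\qquad\tau_i=\ind(m_i'\le m_i+\sqrt d).
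\]
By \eqref{eq:small}, $\E\sum_i\varepsilon_i=o(n)$. A deletion shortens each rank distance by an amount in $[0,\sqrt d]$. Hence all new nearest neighbors of $i$ belong to $\cN_i(\sqrt d)$, and the $i$th term of $T$ changes by at most $2\varepsilon_i$. If $d=1$, only the terms of $l$ and of the points adjacent to it can change, and the lemma follows.

Let $d\ge2$ and $i\ne l$. If $\tau_i=0$, the $i$th term changes only when $p_{il}=1$. If $\tau_i=1$, all members of $\cN_i(\sqrt d)$ are within $3m_i$ of $R_i$. The term then changes only when $|R_{lk}-R_{ik}|\le3m_i$ for some $k$. Since $R_{lk}$ runs through $[n]$ as $l$ does, Lemma \ref{lem:geo}(ii) gives
\begin{equation}\label{eq:ES}
\sum_l(T-T^{(l)})^2\le C\sum_i\varepsilon_i+C\sum_{k=1}^d\sum_{i,i'}\tau_i\tau_{i'}\varepsilon_i\varepsilon_{i'}|I_{ik}\cap I_{i'k}|,
\end{equation}
where $I_{ik}=[R_{ik}-4m_i,R_{ik}+4m_i]$. Fix $k$.

\emph{Step 2: removing a nearly tied point.} When $\tau_i=1$, choose $j(i)\in\cN_i(\sqrt d)$ attaining $\varepsilon_i$, and another member $w(i)$ of that set. Suppose we delete one or two observations, including $w(i)$ but neither $i$ nor $j(i)$. Mark the objects of the reduced sample, of size $\tilde n$, by a tilde. The three numbers
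\[
\tilde m_i,\qquad\|\tilde R_i-\tilde R_{j(i)}\|,\qquad\|\tilde R_i-\tilde R(U_{w(i)})\|
\]
all lie in $[m_i-2\sqrt d,m_i+2\sqrt d]$. Also $m_i\le3\tilde m_i$, $|R_{ik}-\tilde R_{ik}|\le2$ and $|\psi_n|\le|\psi_{\tilde n}|$. Consequently
\begin{equation}\label{eq:reduce}
U_{w(i)}\in\tilde A_i,\qquad\varepsilon_i\le\tilde e_i,\qquad I_{ik}\subset\tilde n\tilde J_i.
\end{equation}

Consider first the pairs $(i,i')$ in \eqref{eq:ES} for which the triples $\{i,j(i),w(i)\}$ and $\{i',j(i'),w(i')\}$ are disjoint. By \eqref{eq:reduce}, their total is at most
\[
(n-2)\sum_{w\ne w'}\ \sum_{i,i'\notin\{w,w'\}}\tilde e_i\tilde e_{i'}\ind(U_w\in\tilde A_i)\ind(U_{w'}\in\tilde A_{i'})|\tilde J_i\cap\tilde J_{i'}|,
\]
where the tildes refer to deleting $w$ and $w'$. For fixed $w,w'$, the points $U_w,U_{w'}$ are independent of each other and of the reduced sample. The expectation therefore equals
\[
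\frac{n(n-1)}{n-2}\,\E\int\Phi_{n-2}^2,
\]
which is $o(n)$ by Lemma \ref{lem:Phi}.

By Lemma \ref{lem:geo}(iii), each triple meets at most $C$ triples. The other pairs thus contribute at most $C\sum_i\tau_i\varepsilon_i|I_{ik}|$. The same argument with one deleted point bounds the mean of this sum by $Cn\,\E\int\Phi_{n-1}$. This is $o(n)$ by Lemma \ref{lem:Phi} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of asymptotic normality}

As in \citet{LH}, we linearize in the ranks of $Y$ and then condition on the covariates. Let $\cG_n$ be generated by the $X_i$ and the $N(i)$. Define
\begin{gather*}
W_i=\langle\chi_{Y_i},\chi_{Y_{N(i)}}\rangle+h(Y_i),\qquad S_n=\sum_i\{W_i-\E(W_i\mid\cG_n)\},\\
\ell(u)=\E(H_0\mid U=u),\qquad L_n=\sum_i\{\ell(U_i)-\E\ell(U)\}.
\end{gather*}
Given $\cG_n$, the $W_i$ are bounded and have a dependency graph of bounded degree: join $i$ and $i'$ when $\{i,N(i)\}$ meets $\{i',N(i')\}$. In particular, $S_n+L_n=O_\P(\sqrt n)$.

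\begin{lemma}\label{lem:lin}
If $X$ has continuous marginals, then
\[
n\kappa(\xi_n-\xi-\beta_n)=S_n+L_n+(T_n-\E T_n)+o_\P(\sqrt n).
\]
\end{lemma}

\begin{proof}
Let $\Omega_n=\Gamma_n-(1-\xi)G_n^2-\xi G_n$. Since $\int\Omega\,dF=0$,
\[
\kappa_n(\xi_n-\xi)=\int\Omega_n\,dF_n=\int(\Omega_n-\Omega)\,dF+\int\Omega\,d(F_n-F)+\int(\Omega_n-\Omega)\,d(F_n-F).
\]
The functions $\Omega_n-\Omega$ have uniformly bounded variation and tend uniformly to zero by \eqref{eq:Gamma}. Uniformly bounded functions of uniformly bounded variation form a Donsker class. So the last integral is $o_\P(n^{-1/2})$ by asymptotic equicontinuity \citep[Example 19.11 and Lemma 19.24]{vdV}.

Next use $\int(G_n-G)^2dF=O_\P(1/n)$ to linearize $G_n^2$. This gives
\[
n\kappa_n(\xi_n-\xi)=\sum_iW_i-n\E H_0+o_\P(\sqrt n)=S_n+L_n+\sum_i\psi(U_i,U_{N(i)})+o_\P(\sqrt n).
\]
Ties are broken independently, so the last sum differs from $T_n$ by a variable with second moment at most $\E\sum_{i,j}p_{ij}\psi(U_i,U_j)^2$. This is $o(n)$ by \eqref{eq:small}. Finally, $(\kappa_n-\kappa)(\xi_n-\xi)=o_\P(n^{-1/2})$ by Theorem \ref{thm:as}.
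\end{proof}

\begin{lemma}\label{lem:clt}
If $X$ has a copula density, then $(S_n+L_n)/\sqrt n$ converges in distribution to $\mathrm N(0,\kappa^2\sigma^2)$.
\end{lemma}

\begin{proof}
With $Z_i=\chi_{Y_i}-G_{U_i}$,
\[
S_n=\sum_i\langle Z_i,Z_{N(i)}\rangle+\sum_j\Big\{\Big\langle Z_j,\ G_{U_{N(j)}}+\sum_{i:N(i)=j}G_{U_i}\Big\rangle+h(Y_j)-\E[h(Y_j)\mid U_j]\Big\}.
\]
Given $\cG_n$, these $2n$ terms are uncorrelated, except that the two quadratic terms of a mutual pair coincide. For $i\ne j$,
\[
\E(\langle Z_i,Z_j\rangle^2\mid\cG_n)=\iint\Sigma_{U_i}\Sigma_{U_j}\,dF\,dF,\qquad\Sigma_u(s,t)=G_u(s\vee t)-G_u(s)G_u(t),
\]
and $\|\Sigma_u-\Sigma_v\|_{L^2(F\otimes F)}\le4\|G_u-G_v\|_F$. Hence \eqref{eq:small} and the bounded degrees give
\[
\frac1n\Var(S_n\mid\cG_n)=\frac1n\sum_j\big\{(1+M_j)\E(H_2^2\mid U=U_j)+V(1+D_j,U_j)\big\}+o_\P(1),
\]
where $V(a,u)=\Var\{aH_1+h(Y)\mid U=u\}$ is quadratic in $a$. Since $(1+D)^2=1+3D+D(D-1)$, Lemma \ref{lem:lln} shows that the right side converges in probability to
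\[
v=(1+q_d)\E H_2^2+o_d\E H_1^2+\E\Var(H_0\mid U).
\]

We finish with the cumulant argument of \citet{J}. A conditional joint cumulant of the $W_i$ vanishes unless its indices form a connected set in the dependency graph. So the $r$th conditional cumulant of $S_n/\sqrt n$ is $O(n^{1-r/2})$. The method of moments, applied along almost surely convergent subsequences, gives
\[
\E\big(e^{\mathrm itS_n/\sqrt n}\mid\cG_n\big)\to e^{-t^2v/2}\quad\text{in probability}.
\]
The sum $L_n$ is $\cG_n$-measurable and obeys the ordinary central limit theorem. Thus $(S_n+L_n)/\sqrt n$ is asymptotically normal with variance $v+\Var\ell(U)=\kappa^2\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
By Lemmas \ref{lem:lin} and \ref{lem:clt}, the limit law follows once $T_n-\E T_n=o_\P(\sqrt n)$. Under (a), $T_n=0$. Under (b), apply Lemma \ref{lem:var}.

Under (c) we show that $\E|T_n|=o(\sqrt n)$, which also gives the claim about $\beta_n$. If $d=1$, then $|T_n|\le C$ because the spacings sum to one. If $d=2$, Lemma \ref{lem:geo}(i) and \eqref{eq:dist} give
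\[
\E\sum_i\|U_i-U_{N^*(i)}\|^2\le\E\sum_i\|U_i-U_{N(i)}\|^2\le C.
\]
By Lemma \ref{lem:lln} and the Cauchy--Schwarz inequality, replacing $N$ by $N^*$ changes $\sum_i\psi(U_i,U_{N(i)})$ by $o(\sqrt n)$ in $L^1$.

The variables $\zeta_i=\sqrt n\,\psi(U_i,U_{N^*(i)})$ are exchangeable and bounded in $L^2$. By Rademacher's theorem for Hilbert-valued maps, $u\mapsto G_u$ is differentiable almost everywhere. The Poisson limit then shows that $(\zeta_1,\zeta_2)$ converges in law to a pair of independent symmetric variables. So the average of the $\zeta_i$ clipped to $[-L,L]$ tends to zero in $L^2$, while clipping costs at most $C/L$ in $L^1$. Therefore $\E|\sum_i\psi(U_i,U_{N(i)})|=o(\sqrt n)$, and the same holds for its conditional expectation $T_n$.

It remains to decide when $\sigma^2>0$. We have $\E\|\chi_Y-G_U\|_F^2=\kappa(1-\xi)$. If $\xi<1$, the covariance operator with kernel $\Sigma_U$ is nonzero with positive probability, so $\E H_2^2>0$. If $\xi=1$, then $\chi_Y=G_U$ in $L^2(F)$, and $H_0=H_1=H_2=0$ almost surely.
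\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:null}]
We may take $Y$ uniform on $[0,1]$. Then $\kappa=1/6$, $H_0$ is constant, and $H_1=1/6-(1-Y)^2/2$. Hence $\E H_1^2=1/45$ and $\E H_2^2=\Var(Y\wedge Y')-2\E H_1^2=1/90$. Substitute these in \eqref{eq:sigma}.
\end{proof}

\subsection{Proof of the worst-case rate}

The upper bound uses the fact that each term of $T_n$ inspects any given location with small probability. This idea is akin to the revealment bound of \citet{SS}.

\begin{proof}[Proof of Theorem \ref{thm:worst}(i)]
By Lemma \ref{lem:lin}, it suffices to show that $\Var T_n\le Cn^{2-1/d}$.

\emph{Step 1: separating scales.} For an integer $s\ge0$ with $2^{s-1}\le\sqrt d\,n^{1/d}$, put $m=2^sn^{1-1/d}$ and $\rho=3m/n$. Minimize $\|R_i-R_j\|$ over the $j\ne i$ with $\|U_i-U_j\|\le\rho$. If the minimum lies in $(m/2,m]$, or in $[0,m]$ when $s=0$, let $\phi_i$ be the average of $\psi(U_i,U_j)$ over the minimizers. Otherwise let $\phi_i=0$. Set $V_s=\sum_i\phi_i$.

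By \eqref{eq:dist}, $T_n=\sum_sV_s$ on $\cE_n$. By Lemma \ref{lem:geo}(i) and exchangeability, $\P(\phi_1\ne0)\le\pi:=C2^{-sd}$. We claim that
\begin{equation}\label{eq:scale}
\Var V_s\le Cn^2\rho\pi\le Cn^{2-1/d}2^{-s(d-1)}.
\end{equation}
Since $d\ge2$, summing standard deviations over $s$ will complete the proof. As $\Var V_s\le n^2\pi$, we may assume $2d\rho\le1/2$.

\emph{Step 2: replacing one point.} Write $V=V_s$ and $\mathcal C(u)=\{v:\min_k|v_k-u_k|\le\rho\}$. Then $\mu\{\mathcal C(u)\}\le2d\rho$, and $v\in\mathcal C(u)$ if and only if $u\in\mathcal C(v)$. The variable $\phi_i$ depends only on $U_i$ and the sample points in $\mathcal C(U_i)$. By \eqref{eq:E1}, replacing $U_1$ by an independent copy changes $V$ by at most $Cn\rho$ on $\cE_n$. With $V'=\E(V\mid U_2,\dots,U_n)-\E V$, we obtain
\begin{equation}\label{eq:self}
\Var V=n\E\{\phi_1(V-\E V)\}\le Cn^2\rho\pi+n\E(\phi_1V').
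\end{equation}

\emph{Step 3: a projection bound.} Let $\Pi_u^j$ be the conditional expectation that keeps $U_j$ if it lies in $\mathcal C(u)$, and otherwise averages it over the complement. If $g$ has mean zero in the variable $U_j$, the Cauchy--Schwarz inequality and $\mu\{\mathcal C(u)\}\le1/2$ give
\[
\E(\Pi_u^jg)^2\le2\E\big[g^2\ind\{U_j\in\mathcal C(u)\}\big].
\]
Hence $\int\E(\Pi_u^jg)^2\,d\mu(u)\le4d\rho\,\E g^2$.

The projection $\Pi_u=\prod_{j\ge2}\Pi_u^j$ preserves each subspace of the Hoeffding decomposition. Every component of $V'$ has mean zero in at least one variable. Summing over components gives $\int\E(\Pi_uV')^2\,d\mu(u)\le4d\rho\Var V$. Given $U_1=u$, the variable $\phi_1$ is fixed by $\Pi_u$. So $\E(\phi_1V')\le(4d\rho\pi\Var V)^{1/2}$, and \eqref{eq:self} implies \eqref{eq:scale}.
\end{proof}

For the lower bound we place many points midway, in expected rank, between two possible neighbors. A single marginal count then decides a whole column of these choices at once.

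\begin{proof}[Proof of Theorem \ref{thm:worst}(ii)]
\emph{Step 1: one block.} For an integer $M\ge4$, put $J=M^{d-1}$, $\omega=\lceil\log^2M\rceil$ and $Z=J\omega^3$. On each axis we lay out consecutive unit intervals of three kinds: \emph{slots}, weighted \emph{gaps}, and one \emph{store}. Every axis has the form
\[
\text{gap}(MZ),\quad\text{group }1,\ \dots,\ \text{group }M,\quad\text{gap}(MZ),\quad\text{store},\quad\text{gap}(MZ),
\]
with weights in parentheses. On an axis $k\ge2$, a group consists of $J$ slots followed by gap$(10Z)$. On axis $1$, group $a$ consists of
\[
J\text{ left slots},\quad\text{gap}(Z),\quad J\text{ middle slots},\quad\text{gap}(Z),\quad J\text{ right slots},\quad\text{gap}(10Z).
\]
Call its two gaps of weight $Z$ by the names $a^-$ and $a^+$, in this order.

A \emph{site} is an element $(a_1,\dots,a_d)$ of $[M]^d$, and $a_1$ is its \emph{column}. On each axis $k\ge2$, give the site a slot of its own in group $a_k$. On axis $1$, give it the $t$th left, middle and right slots of group $a_1$, where $t$ is the lexicographic position of $(a_2,\dots,a_d)$. This defines a left, a middle and a right unit cube. Put uniform masses $\omega$, $1$ and $\omega$ on them.

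Next add \emph{padding}. For each gap, take the cube that has this gap as one side and the stores as its other sides, and give it uniform mass equal to the weight. Do the same for each middle slot, with mass $\omega-1$. Every slot on axis $1$ now has marginal mass $\omega$. The resulting measure $\nu_M$ has integer total mass $|\nu_M|\asymp MZ$.

\emph{Step 2: the law.} For $b\ge1$, let $M_b=2^{2^b}$ and $n_b=2^b|\nu_{M_b}|$. Let $P_b$ be $\nu_{M_b}/|\nu_{M_b}|$ translated by $t_b(1,\dots,1)$, and let $I_b$ be the smallest interval such that $I_b^d$ contains its support. Convolve $P_b$ with a centered nondegenerate Gaussian, narrow enough that the result $\tilde P_b$ is within $1/n_b$ of $P_b$ in total variation. Choose the $t_b$ inductively, growing so fast that:
\begin{itemize}[itemsep=0pt]
\item for $b'\ne b$, the $\tilde P_{b'}$-probability that some coordinate lies in $I_b$ is at most $2^{-b}/n_b$;
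\item the density of $\tilde P_b$ is at most $1$ on $[-b,b]^d$, and its marginal densities are at most $1$ on $[-b,b]$.
\end{itemize}
Let $X$ have law $\sum_b2^{-b}\tilde P_b$. Its joint and marginal densities are positive and continuous. Hence so is its copula density on $(0,1)^d$.

Let $Y$ be an independent standard normal variable plus the indicator that $X$ lies in a left cube of some block. Then $\psi(U_i,U_j)=0$ if both or neither of $X_i,X_j$ lie in left cubes. It equals a constant $c_0>0$ if only $X_j$ does.

Take $n=n_b$ and $M=M_b$, let $b\to\infty$, and regard $T_n$ as a fixed function of $X_1,\dots,X_n$. At a total variation cost of $O(2^{-b})$ for the whole sample, replace $\tilde P_b$ by $P_b$ and condition every other component to have no coordinate in $I_b$. Expected counts in block $b$ are then given by $\nu_M$. Each observation is a site point of this block, a padding point of this block, or an \emph{outside} point.

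\emph{Step 3: conditioning.} Let $W_a^\pm$ count the points with first coordinate in $a^\pm$. Let $\cH$ be generated by the $X$-sample with every first coordinate in $a^-\cup a^+$ replaced by the label $a$, for each $a$. Given $\cH$, the differences $W_a^--W_a^+$ are independent, and each is a sum of $W_a^-+W_a^+$ independent fair signs.

Consider the $\cH$-measurable event $\mathcal A$ on which the following hold.
\begin{itemize}[itemsep=0pt]
\item Every run of consecutive slots, every gap other than the $a^\pm$, and every union $a^-\cup a^+$ has a marginal count within $C\sqrt{x\log M}+C\log M$ of its mean $x$.
\item At least $M/2$ columns are \emph{good}, meaning that at least $J/4$ of their middle cubes contain exactly one point.
\end{itemize}
The first property has probability tending to one by Bernstein's inequality and a union bound. In a given column, the number of middle cubes with exactly one point has mean $\{e^{-1}+o(1)\}J$ and variance $o(J^2)$, since the counts in two cubes converge to independent Poisson variables. Chebyshev's and Markov's inequalities then show that $\P(\mathcal A)\to1$.

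On $\mathcal A$, every left and right cube contains at least two points. The rank distances satisfy the following bounds.
\begin{center}
\begin{tabular}{ll}
two points in the same cube of a site & at most $C\omega$\\
different cubes of the same site & between $J\omega/2$ and $3Z$\\
different sites & at least $9Z$\\
different kinds (site, padding, outside) & at least $MZ/2$
\end{tabular}
\end{center}
The last line uses $d\ge2$, so that every padding point has a coordinate in a store.

By Lemma \ref{lem:geo}(i), at most $C2^{bd}\le C(\log M)^d$ indices have $m_i\ge MZ/2$. Apart from these, padding points contribute zero to $T_n$, and outside points contribute what they would if neighbors were sought among outside points only. The total of the latter contributions is $\cH$-measurable, because the ranks of outside points are. A site point contributes zero unless it is alone in a middle cube, in which case its neighbor lies in the left or right cube of its site. Thus, on $\mathcal A$,
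\begin{equation}\label{eq:columns}
T_n=T^{\rm out}+c_0\sum_{a=1}^MQ_a+O\{(\log M)^d\}.
\end{equation}
Here $T^{\rm out}$ is $\cH$-measurable, and $Q_a\in[0,J]$ is the number of lone middle points in column $a$ that choose the left cube, averaged over tie-breaking. Given $\cH$, each $Q_a$ is a function of $W_a^--W_a^+$. The $Q_a$ are therefore conditionally independent.

\emph{Step 4: anti-concentration.} Between the middle slot of a site and either of its other two slots on axis $1$ lie one gap $a^\pm$ and exactly $J-1$ slots. On $\mathcal A$, the distance from a lone middle point to any left point of its site is thus
\[
W_a^-+(J-1)\omega+O(\omega\sqrt J).
\]
The same holds on the right with $W_a^+$. The error term is $o(\sqrt Z)$. In a good column, we therefore have $Q_a\ge J/4$ if $W_a^--W_a^+\le-\sqrt Z$, and $Q_a=0$ if $W_a^--W_a^+\ge\sqrt Z$.

Since $W_a^-+W_a^+\sim2Z$, each of these events has conditional probability at least $1/5$ for large $b$. Hence $\Var(\sum_aQ_a\mid\cH)\ge MJ^2/C$. As $0\le Q_a\le J$, the Berry--Esseen theorem gives, on $\mathcal A$ and for all $w>0$,
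\[
\sup_x\P\Big(\Big|\sum_aQ_a-x\Big|\le w\ \Big|\ \cH\Big)\le\frac{C(w+J)}{J\sqrt M}.
\]
By \eqref{eq:columns}, $\sup_x\P(|T_n-x|\le w_n)\to0$ whenever $w_n=o(J\sqrt M)$.

Finally, $n=M^{d+o(1)}$, so $J\sqrt M=n^{1-1/(2d)-o(1)}$. This is of larger order than both $\sqrt n$ and $n^{1-\gamma}$. Lemma \ref{lem:lin} gives $n\kappa(\xi_n-\xi)=T_n+O_\P(\sqrt n)$, and the theorem follows.
\end{proof}

\end{document}
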